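# Stable Classification with the Fewest Binary Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary prototype classifier hashes a unit vector $x\in\mathbb R^d$ to $\operatorname{sign}(Wx)$, with no bias term, and returns the label of the nearest stored codeword. We ask how many prototypes each class needs when the matrix $W$ and the code length are unrestricted. Decisions must be *stable*: free of ties and unaffected by small perturbations of $W$.

For disjoint compact classes, a class $A$ needs exactly $\operatorname{ind}(A\cap -A)+2$ prototypes, where $\operatorname{ind}$ is the index from the Borsuk–Ulam theorem. Sufficiently long Gaussian codes attain this number. For classes distributed uniformly on the unit spheres of separated subspaces, we find the exact infimum of the adversarial risk for every prototype budget. Finally, the hardest two-class problem needs $2d-O(d^{3/4})$ prototypes, while $2d$ always suffice. To prove this we construct two disjoint symmetric subsets of $\mathcal S^n$ that both have index $n-O(n^{3/4})$. The three results also hold for the tanh relaxation of the classifier.

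## 1 Introduction

Nearest neighbor classification becomes cheaper when queries are hashed to binary codes and the database is replaced by a few labeled codewords. Zhong et al. [16] learn the hash and the codewords together and prove that the method is consistent. In their proof, the code length $r$ and the number of prototypes $m$ both grow with the sample.

This raises the question of whether more bits can always substitute for prototypes. *If bits are free, how many prototypes does a class still need?*

The hash in [16] sends $x$ and $-x$ to complementary codes, so a single prototype cannot win at both points. One might expect a second prototype per class to remove this difficulty. We show that for stable decisions a class can need as many as $d$. Antipodal points with equal labels arise whenever the label ignores the sign of the input, as it does for classes modeled by subspaces or quadratic forms.

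Our results concern stable decisions and the tanh relaxation, both defined in Section 3.

- **An exact count (Theorem 1).** Among disjoint compact classes, a class $A$ needs $\operatorname{ind}(A\cap-A)+2$ prototypes. The other classes do not affect this number. Learning $W$ saves no prototypes over a long Gaussian code.
- **The cost of using fewer (Theorem 2).** For classes uniform on the spheres of subspaces more than $2t$ apart, we find the optimal adversarial risk at radius $t$. For a subspace of large dimension $k$, it drops from nearly one to nearly zero at about $k\sin^2t$ prototypes.
- **The worst case (Theorem 3).** Two classes defined by a nonsingular indefinite quadratic form need $d+2$ prototypes. The maximum over all pairs of disjoint compact classes is $2d-O(d^{3/4})$.

Both modeling assumptions matter. With a bias term, one prototype per class suffices. Without stability, repeated rows in $W$ can beat the count (Proposition 2).

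## 2 Related Work

**Prototypes in Hamming space.** Hyperplane hashing goes back to Charikar [5], and the classifier studied here is from [16]. Hajnal, Liu and Turán [11], DiCicco, Podolskii and Reichman [7], and Anthony [3] bound the number of prototypes for a function on a fixed Boolean cube. For example, [7] shows that each connected component of a class needs a Boolean prototype. In our setting the embedding can be chosen freely, and a connected class may need $d$ prototypes. Lemma 1 borrows from [7, 11] the device of moving a code towards a prototype. We know of no earlier exact count for the hashed model.

**Symmetry and robustness.** Basri et al. [4] observed parity restrictions on networks without biases. Frick, Hosseini and Vasileuski [8] use the index to bound sign-rank. Our Lemma 2 is a version of the classical link between odd maps and Lusternik–Schnirelmann coverings [13]. Gilmer et al. [9] derive adversarial examples from concentration of measure when the error set has positive measure. The errors forced in our setting can have arbitrarily small measure, so we use Gromov's waist inequality [10] in its form for odd maps [2].

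**Gaps between indices.** The index can exceed its cohomological lower bound; see [6] for a survey of such gaps. Stolz [15] determined the index for a family of spaces whose cohomological height is one, and found it to be about half their dimension. Embedding such a space in a sphere of twice its dimension, and taking the complement of a neighborhood as the second class, forces about $5d/4$ prototypes. Theorem 3 reaches the optimal leading constant $2$. It uses Schwarz's fiberwise joins [14] and Adams's computation of the K-theory of projective space [1].

## 3 Problem Formulation

Let $\mathcal S=\mathcal S^{d-1}$ with $d\ge2$, and let $\mathcal Y$ be a finite set of at least two labels. Distances on spheres are geodesic. A classifier consists of a matrix $W\in\mathbb R^{r\times d}$ with rows $w_k$ and, for each label $y$, a list $B_y$ of $m_y\ge1$ prototypes in $\{\pm1\}^r$.

We say that $y$ *wins* a vector $h\in\mathbb R^r$ if

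$$\max_{b\in B_y}h^Tb>\max_{b\in B_{y'}}h^Tb\qquad\text{for all }y'\ne y. \tag{1}$$

For binary $h$, this means that every nearest prototype in Hamming distance has label $y$. A point on a hashing hyperplane has several possible codes, so we put

$$H_W(x)=\{h\in\{\pm1\}^r:\ h_k=\operatorname{sign}(w_k^Tx)\text{ whenever }w_k^Tx\neq0\}.$$

The *stable region* of $y$ and its *relaxed region*, for a parameter $\gamma>0$, are

$$C_y=\{x: y\text{ wins every }h\in H_W(x)\},\qquad \tilde C_y=\{x: y\text{ wins }\tanh(\gamma Wx)\}.$$

The following proposition explains the first definition. Only sign vectors without zero entries are considered in it.

**Proposition 1.** *A point $x$ lies in $C_y$ if and only if $y$ wins $\operatorname{sign}(W'x)$ for all $W'$ sufficiently near $W$. If every set of at most $d$ rows of $W$ is linearly independent, this is also equivalent to $y$ winning $\operatorname{sign}(Wx')$ for all $x'$ sufficiently near $x$.*

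Thus for a matrix in general position, such as a Gaussian matrix, stability just means correctness near $x$.

The binary rule in [16] subtracts a small offset that sends ties to the negative class. We count ties as errors. Our lower bounds for a class use Eq. (1) only for that class, so they also apply to the positive class of the offset rule.

## 4 Theoretical Analysis

### 4.1 The Number of Prototypes

For a compact set $K=-K\subset\mathcal S$, the *index* $\operatorname{ind}K$ is the least $a$ for which there is an odd continuous map $K\to\mathcal S^a$. By convention $\operatorname{ind}\emptyset=-1$. The Borsuk–Ulam theorem states that $\operatorname{ind}\mathcal S^a=a$. For nonempty compact $A\subset\mathcal S$, define

$$\chi(A)=\operatorname{ind}(A\cap-A)+2 .$$

By a *Gaussian $W$* we mean the first $r$ rows of an i.i.d. $\mathcal N(0,I_d)$ sequence.

**Theorem 1 (Exact count).** *Let $A_y\subset\mathcal S$, $y\in\mathcal Y$, be pairwise disjoint, nonempty and compact.*

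1. *For any classifier and any $\gamma>0$, if $A_y\subset C_y$ or $A_y\subset\tilde C_y$, then $m_y\ge\chi(A_y)$.*
2. *Fix budgets $m_y\ge\chi(A_y)$ and let $W$ be Gaussian. W.p. 1, for all large $r$ there are prototypes with these budgets such that $A_y\subset C_y\cap\tilde C_y$ for every $y$ and all large $\gamma$.*

Here are three examples.

- A class inside an open hemisphere needs one prototype. Appending a constant coordinate, which amounts to allowing a bias, puts every class in this situation.
- The unit sphere of a $k$-dimensional subspace needs $k+1$ prototypes.
- Let $M$ be symmetric with $p\ge1$ positive and $d-p\ge1$ negative eigenvalues. For small $\epsilon>0$, the classes $\{\pm x^TMx\ge\epsilon\}$ need $p+1$ and $d-p+1$ prototypes. Indeed, each class contains the sphere of the corresponding spectral subspace and projects oddly onto it.

The theorem rests on three lemmata.

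**Lemma 1 (From prototypes to odd maps).** *For any classifier and label $y$, there is an odd continuous $g:\mathcal S\to\mathbb R^{m_y}$ with $\max_jg_j>0$ on $C_y$. There is also such a map for $\tilde C_y$.*

**Lemma 2 (Odd maps and the index).** *Let $A\subset\mathcal S$ be nonempty and compact, and let $m\ge1$. An odd continuous $g:\mathcal S\to\mathbb R^m$ with $\max_jg_j>0$ on $A$ exists if and only if $m\ge\chi(A)$.*

**Lemma 3 (From odd maps to prototypes).** *Let $G_1,\dots,G_m:\mathcal S\to\mathbb R$ be odd and continuous, let $\delta>0$, and let $W$ be Gaussian. There is $\kappa>0$ such that w.p. 1, for all large $r$, some $b_1,\dots,b_m\in\{\pm1\}^r$ satisfy*

$$\Big|\frac{h^Tb_j}{\kappa r}-G_j(x)\Big|\le\delta\qquad\text{for all } j,\ x\in\mathcal S,\ h\in H_W(x). \tag{2}$$

*For all large $\gamma$, the same bound holds with $h=\tanh(\gamma Wx)$.*

Stability cannot be removed from Theorem 1.

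**Proposition 2.** *The equator $\{x_d=0\}$ and the poles $\{\pm e_d\}$ need $d+2$ prototypes for stable classification. With the convention $\operatorname{sign}(0)=1$ and repeated rows in $W$, four prototypes classify neighborhoods of both sets correctly.*

### 4.2 Adversarial Risk with Fewer Prototypes

Suppose class $y$ is uniform on the unit sphere $\mathcal S(V_y)$ of a subspace of dimension $k_y\ge1$. Its adversarial risk at radius $t>0$ is

$$R_y(t)=\mathbb P_{x\sim\mathcal S(V_y)}\big[\text{some }x'\in\mathcal S\setminus C_y\text{ is within distance }t\text{ of }x\big].$$

For $z$ uniform on $\mathcal S^{k-1}$ and $0\le j<k$, put

$$\omega_j(k,t)=\mathbb P[z_1^2+\dots+z_j^2\le\sin^2t].$$

In particular $\omega_0=1$. For $j\ge k$, put $\omega_j=0$.

**Theorem 2 (Optimal adversarial risk).** *Assume that the spheres $\mathcal S(V_y)$ are pairwise more than $2t$ apart, and fix budgets $m_y\ge1$. Every classifier with these budgets satisfies*

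$$R_y(t)\ \ge\ \frac{\omega_{m_y-1}(k_y,t)+\omega_{m_y}(k_y,t)}2 . \tag{3}$$

*For each $\epsilon>0$ and Gaussian $W$, w.p. 1 for all large $r$ there are prototypes that come within $\epsilon$ of this bound for all $y$ simultaneously. Both statements hold with $\tilde C_y$ in place of $C_y$, the second for large $\gamma$.*

The sum $z_1^2+\dots+z_j^2$ has mean $j/k$ and variance $O(1/k)$. Suppose $t$ is fixed, $k\to\infty$ and $m/k\to\rho$. Then the optimal risk tends to one if $\rho<\sin^2t$ and to zero if $\rho>\sin^2t$.

In contrast, for fixed $k$ and $m\ge2$, the bound tends to zero as $t\to0$. The obstruction therefore does not conflict with consistency in ordinary risk.

### 4.3 The Hardest Pair of Classes

**Theorem 3 (Worst case).** *Any two disjoint nonempty compact classes in $\mathcal S^{d-1}$ satisfy $\chi(A_+),\chi(A_-)\le d$. There is an absolute constant $c$ such that, for every $d\ge2$, some such pair satisfies*

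$$\chi(A_+),\ \chi(A_-)\ \ge\ d-c\,d^{3/4}.$$

The usual lower bound on the index comes from mod 2 cohomology. It cannot prove this theorem alone, since projective cycles of complementary dimensions that are nonzero mod 2 must intersect. We instead certify one class by cohomology and the other by K-theory.

Let $\lambda$ be the tautological line bundle on $\mathbb{RP}^n$. Put $u=w_1(\lambda)\in H^1(\mathbb{RP}^n;\mathbb F_2)$ and $\eta=[\lambda\otimes\mathbb C]-1\in\tilde K^0(\mathbb{RP}^n)$. On open subsets we use representable K-theory. The main step is the following.

**Lemma 4 (A cover of projective space).** *Let $\ell$ be even, $4\le\ell\le n$, and $N=\lceil(n+1)/(\ell-1)\rceil$. Then $\mathbb{RP}^n$ is a union of three open sets $X,Y_1,Y_2$ such that*

$$\eta^{\ell/2+N^3}|_X=0,\qquad u^\ell|_{Y_1}=0,\qquad u^\ell|_{Y_2}=0 .$$

## 5 Conclusion

For stable classification without a bias, the least number of binary prototypes is a topological invariant of each class. On separated subspace classes, the prototype budget also determines the optimal adversarial risk. Our constructions do not give explicit code lengths. We also leave open whether unstable classifiers can separate every pair of disjoint compact classes with $o(d)$ prototypes.

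## References

[1] J. F. Adams. Vector fields on spheres. *Ann. of Math.* 75, 1962.

[2] A. Akopyan and R. Karasev. Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350.

[3] M. Anthony. Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094.

[4] R. Basri, D. Jacobs, Y. Kasten and S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. *NeurIPS*, 2019.

[5] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[6] H. R. Daneshpajouh and F. Meunier. Box complexes: at the crossroad of graph theory and topology. arXiv:2307.00299.

[7] M. DiCicco, V. Podolskii and D. Reichman. Nearest neighbor complexity and Boolean circuits. arXiv:2402.06740.

[8] F. Frick, K. Hosseini and A. Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510.

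[9] J. Gilmer et al. Adversarial spheres. arXiv:1801.02774.

[10] M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.* 13, 2003.

[11] P. Hajnal, Z. Liu and G. Turán. Nearest neighbor representations of Boolean functions. *Inform. and Comput.* 285, 2022.

[12] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[13] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[14] A. S. Schwarz. The genus of a fiber space. *Amer. Math. Soc. Transl.* (2) 55, 1966.

[15] S. Stolz. The level of real projective spaces. *Comment. Math. Helv.* 64, 1989.

[16] K. Zhong, R. Guo, S. Kumar, B. Yan, D. Simcha and I. Dhillon. Fast classification with binary prototypes. *AISTATS*, 2017.

# Appendix

## A Proofs

Three more lemmata are needed. The first two are quoted, and the third is proved in Section A.10.

**Lemma 5 (Waist of odd maps. Theorem 4.1 in [2]).** *Let $\sigma$ be the uniform probability measure on $\mathcal S^{k-1}$, and let $Z_t$ denote the closed $t$-neighborhood of a set $Z$, where $0<t<\pi/2$. Every odd continuous $f:\mathcal S^{k-1}\to\mathbb R^j$ satisfies*

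$$\sigma\big((f^{-1}(0))_t\big)\ge\omega_j(k,t).$$

The right side is the measure of the $t$-neighborhood of a great subsphere of codimension $j$. The cases $j=0$ and $j\ge k$ are trivial.

**Lemma 6 (Projective space. Theorem 3.19 in [12] and Theorem 7.3 in [1]).** *We have $u^j=0$ if and only if $j>n$. The element $\eta$ has order $2^{\lfloor n/2\rfloor}$ and satisfies $\eta^2=-2\eta$. Hence $\eta^j=0$ if and only if $j>\lfloor n/2\rfloor$.*

Below, $*$ denotes the join, $\wedge$ the smash product and $\Sigma$ the reduced suspension. The $i$-th power map of a loop space is written $P_i$.

**Lemma 7 (Power maps on a join).** *Let $n,\ell,N$ be as in Lemma 4, and let $s=N^2$. Let $G$ be an $(\ell-2)$-connected loop space of CW type, and let $M=\Omega K(\mathbb Z/2,\ell)$. Every map from a finite complex of dimension at most $n$ to $G*M*M$ becomes null-homotopic after composition with $P_{2^s}*1*1$.*

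### A.1 Proof of Proposition 1

*Proof.* Small perturbations of $W$ or $x$ preserve the signs of the nonzero entries of $Wx$. They therefore produce only codes in $H_W(x)$. It remains to show that every $h\in H_W(x)$ occurs.

Replacing each $w_k$ by $w_k+\epsilon h_kx$ produces $h$. Under the independence assumption, at most $d-1$ rows vanish at $x$, and these rows are independent. Choose $v$ with $w_k^Tv=h_k$ for each of them. For small $\epsilon>0$, the normalization of $x+\epsilon v$ has code $h$. □

### A.2 Proof of Theorem 1

*Proof.* Part 1 follows from Lemmata 1 and 2.

For part 2, Lemma 2 gives odd maps $g^y:\mathcal S\to\mathbb R^{m_y}$ with $\max_jg^y_j>0$ on $A_y$. By compactness, these maxima are at least $3\delta$ for some $\delta>0$. Choose continuous $\zeta_y:\mathcal S\to[0,1]$ equal to one on $A_y$ and zero on the other classes. Define

$$f_{y,j}=\zeta_y\max(g_j^y,0),\qquad G_{y,j}(x)=f_{y,j}(x)-f_{y,j}(-x).$$

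Each $G_{y,j}$ is odd. Let $x\in A_y$, and choose $j$ with $g_j^y(x)\ge3\delta$. Then $f_{y,j}(-x)=0$, so $G_{y,j}(x)\ge3\delta$. For $y'\ne y$ and every $i$, we have $f_{y',i}(x)=0$, so $G_{y',i}(x)\le0$.

Apply Lemma 3 to all these functions. At $x$, some prototype of class $y$ has normalized score at least $2\delta$, while every prototype of another class has normalized score at most $\delta$. □

### A.3 Proof of Proposition 2

*Proof.* The two sets have indices $d-2$ and $0$, so Theorem 1 gives the count $d+2$.

Apply Lemma 3 to $(0,0,x_d,-x_d)$ with $\delta=0.1$. Assign $b_1,b_2$ to the equator and $b_3,b_4$ to the poles. For large $r$, choose an integer $L$ with $2L/(\kappa r)\in[0.4,0.6]$, and append $2L$ copies of the row $e_1$ to $W$. Extend $b_1$ by $+1$'s, $b_2$ by $-1$'s, and each of $b_3,b_4$ by $L$ entries of each sign.

The new bits of any query are all equal. After division by $\kappa r$, the best equator score lies in $[0.3,0.7]$, and the best pole score is within $0.1$ of $|x_d|$. So the equator wins when $|x_d|<0.2$, and the poles win when $|x_d|>0.8$. □

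### A.4 Proof of Theorem 2

*Proof.* The separation assumption implies $t<\pi/4$. Fix $y$, write $V,k,m$ for $V_y,k_y,m_y$, and let $\sigma$ be the uniform measure on $\mathcal S(V)$.

*Lower bound.* Restrict the map $g$ of Lemma 1 to $\mathcal S(V)$, and set

$$Z=\{x\in\mathcal S(V):\max_jg_j(x)\le0\}.$$

This set misses $C_y$, so $R_y(t)\ge\sigma(Z_t)$. By oddness, $-Z=\{\min_jg_j\ge0\}$. Hence

$$Z\cup-Z\supset\{g_1=\dots=g_m\},\qquad Z\cap-Z=\{g=0\}.$$

The sets on the right are zero sets of odd maps to $\mathbb R^{m-1}$ and $\mathbb R^m$. Applying Lemma 5 to each gives

$$2\sigma(Z_t)=\sigma(Z_t\cup-Z_t)+\sigma(Z_t\cap-Z_t)\ge\omega_{m-1}+\omega_m .$$

*Upper bound.* Let $T_y$ be the closed $t$-neighborhood of $\mathcal S(V)$ in $\mathcal S$. These neighborhoods are disjoint for different labels. Let $\pi:T_y\to\mathcal S(V)$ be the normalized orthogonal projection, which is odd.

If $m>k$, put $A_y=T_y$. Then $\chi(A_y)\le k+1\le m$.

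If $m\le k$, choose orthonormal coordinates on $V$. For small $\tau>0$, put

$$J=\{z\in\mathcal S(V):z_1=\dots=z_{m-1}=0,\ z_m\le0\},$$

$$A_y=\{x\in T_y:\operatorname{dist}(\pi(x),J)\ge\tau\}.$$

The set $A_y$ is compact and contains $e_m$. If $x\in A_y\cap-A_y$, then $\pi(x)\notin J\cup-J$. The first $m-1$ coordinates of $\pi$ thus form an odd map with no zero on $A_y\cap-A_y$. This shows that $\chi(A_y)\le m$.

Theorem 1 now gives prototypes with $A_y\subset C_y$ for all $y$. When $m>k$, the risk is zero.

When $m\le k$, let $z\in\mathcal S(V)$ and $\operatorname{dist}(x,z)\le t$. Then $\pi(x)^Tz\ge x^Tz$, so $\operatorname{dist}(\pi(x),z)\le t$. If $z\notin J_{t+\tau}$, it follows that $x\in A_y$. Therefore $R_y(t)\le\sigma(J_{t+\tau})$, which tends to $\sigma(J_t)$ as $\tau\to0$.

Projection onto the convex cone spanned by $J$ shows that

$$J_t=\{z:\ z_1^2+\dots+z_{m-1}^2+\max(z_m,0)^2\le\sin^2t\}.$$

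Conditioning on the sign of $z_m$ gives $\sigma(J_t)=(\omega_{m-1}+\omega_m)/2$.

The argument for $\tilde C_y$ is identical. □

### A.5 Proof of Theorem 3

*Proof.* Each class $A$ misses some point $e$, so $A\cap-A$ misses $\pm e$. Normalized projection onto $e^\perp$ is an odd map from $A\cap-A$ to $\mathcal S^{d-2}$. Hence $\chi(A)\le d$.

For the second statement, we may assume that $n=d-1$ is large by adjusting $c$. Apply Lemma 4 with $\ell=2\lceil n^{3/4}\rceil$, so that $N^3=O(n^{3/4})$. Let $A_+$ and $A_-$ be the preimages in $\mathcal S^n$ of

$$\mathbb{RP}^n\setminus(Y_1\cup Y_2)\qquad\text{and}\qquad\mathbb{RP}^n\setminus X .$$

These sets are compact, symmetric and disjoint. Write $a_\pm=\operatorname{ind}A_\pm$.

An odd map $A_\pm\to\mathcal S^{a_\pm}$ extends to a symmetric open neighborhood of $A_\pm$. Let $O_\pm$ be the image of this neighborhood in $\mathbb{RP}^n$, taken empty if $A_\pm$ is empty. On $O_\pm$ the bundle $\lambda$ is pulled back from $\mathbb{RP}^{a_\pm}$. By Lemma 6,

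$$u^{a_++1}|_{O_+}=0,\qquad \eta^{\lfloor a_-/2\rfloor+1}|_{O_-}=0 .$$

In a multiplicative cohomology theory, classes that vanish on the respective members of a finite open cover have product zero. We apply this to the covers $\{O_+,Y_1,Y_2\}$ and $\{O_-,X\}$. On $\mathbb{RP}^n$ it gives

$$u^{a_++1+2\ell}=0,\qquad \eta^{\lfloor a_-/2\rfloor+1+\ell/2+N^3}=0 .$$

Lemma 6 now yields

$$a_+\ge n-2\ell,\qquad a_-\ge n-1-\ell-2N^3 .$$

Both bounds are $n-O(n^{3/4})$. In particular, both sets are nonempty for large $n$. □

### A.6 Proof of Lemma 1

*Proof.* Let $b_1,\dots,b_{m_y}$ be the prototypes of class $y$, and fix a prototype $q$ of another class. For $\tilde C_y$, take $g_j(x)=\tanh(\gamma Wx)^T(b_j-q)$.

For $C_y$, define

$$U_j=\{x:\ h^T(b_j-q)>0\text{ for every }h\in H_W(x)\}.$$

This set is open, because $H_W(x')\subset H_W(x)$ for $x'$ near $x$. It is disjoint from $-U_j$, because $H_W(-x)=-H_W(x)$.

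We claim that the sets $U_j$ cover $C_y$. Given $x\in C_y$, let $h^*\in H_W(x)$ agree with $q$ in every coordinate $k$ with $w_k^Tx=0$. Since $y$ wins $h^*$, some $j$ satisfies $h^{*T}(b_j-q)>0$.

Any other $h\in H_W(x)$ arises from $h^*$ by changing some entries from $q_k$ to $-q_k$. Each change increases the inner product with $b_j-q$ by

$$-2q_k(b_{jk}-q_k)=2(1-q_kb_{jk})\ge0 .$$

So the same $j$ works for every $h$, and $x\in U_j$.

Finally, put $g_j(x)=\operatorname{dist}(x,\mathcal S\setminus U_j)-\operatorname{dist}(-x,\mathcal S\setminus U_j)$. This function is odd, continuous and positive on $U_j$. □

### A.7 Proof of Lemma 2

*Proof.* Let $K=A\cap-A$ and $L=\{v\in\mathbb R^m:\sum_jv_j=0\}$.

Suppose $g$ exists. At each point of $K$ it has a positive and a negative coordinate. Its projection onto $L$ is therefore an odd map with no zero on $K$, and $\operatorname{ind}K\le m-2$.

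Conversely, suppose $\operatorname{ind}K\le m-2$. There is an odd map $\phi:K\to L\setminus\{0\}$. Extend it to a map $\mathcal S\to L$ by Tietze's theorem, and take the odd part of the extension. Define

$$\psi(x)=\operatorname{dist}(-x,A)-\operatorname{dist}(x,A),\qquad g_j=\phi_j+\psi .$$

On $K$ we have $\psi=0$ and $\max_j\phi_j>0$. On $A\setminus K$ we have $\psi>0$ and $\max_j\phi_j\ge0$. □

### A.8 Proof of Lemma 3

*Proof.* For bounded measurable $a$, define $Ta(x)=\mathbb E[a(w)\operatorname{sign}(w^Tx)]$, where $w\sim\mathcal N(0,I_d)$. For $z\in\mathcal S$, the choice $a(w)=\operatorname{sign}(w^Tz)$ gives $Ta(x)=\frac2\pi\arcsin(z^Tx)$.

These functions span a dense subspace of the odd continuous functions. To see this, suppose that a finite signed measure $\mu$ annihilates all of them. The series $\arcsin v=\sum_ic_iv^{2i+1}$ has positive coefficients and converges uniformly on $[-1,1]$. Thus

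$$0=\iint\arcsin(z^Tx)\,d\mu(x)\,d\mu(z)=\sum_ic_i\Big\|\int x^{\otimes(2i+1)}d\mu\Big\|^2 .$$

So $\mu$ annihilates all odd polynomials, and hence all odd continuous functions. Density follows from the Hahn–Banach theorem.

Choose bounded $a_j$ with $\|Ta_j-G_j\|_\infty\le\delta/2$, and choose $\kappa>0$ with $\kappa|a_j|\le1$ for all $j$. Given the rows, draw independent signs $b_{jk}$ with means $\kappa a_j(w_k)$. Halfspaces form a VC class, so the uniform strong law gives, w.p. 1,

$$\sup_x\Big|\frac1r\sum_{k\le r}b_{jk}\operatorname{sign}(w_k^Tx)-\kappa Ta_j(x)\Big|\to0 . \tag{4}$$

Here we take $\operatorname{sign}(0)=0$.

W.p. 1 every $d$ rows are independent. Then $\|h-\operatorname{sign}(Wx)\|_1\le d-1$ for all $x$ and all $h\in H_W(x)$.

For fixed $r\ge d$, the $d$-th smallest of the numbers $|w_k^Tx|$ is continuous and positive on $\mathcal S$, so it is bounded away from zero. For large $\gamma$ we therefore have $\|\tanh(\gamma Wx)-\operatorname{sign}(Wx)\|_1\le d$ for all $x$.

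In either case, replacing $\operatorname{sign}(Wx)$ by $h$ changes a normalized score by at most $d/(\kappa r)$. Together with Eq. (4), this proves Eq. (2) for large $r$. □

### A.9 Proof of Lemma 4

*Proof.* We obtain the cover from a section of a fiberwise join, which we build in $N$ steps. Put $s=N^2$.

*The fibrations.* Let $Q$ be the $(\ell-1)$-connected cover of $BU$. By Bott periodicity, $Q$ is a loop space whose multiplication induces addition in K-theory. Let $\theta:Q\to Q$ be its $2^s$-th power map. On $G=\Omega Q$, the map $\Omega\theta$ is homotopic to $P_{2^s}$, because the two multiplications on a double loop space agree up to homotopy.

By Lemma 6, $\eta^{\ell/2}$ vanishes on $\mathbb{RP}^{\ell-1}$. It therefore comes from the $(\ell-1)$-connected space $\mathbb{RP}^n/\mathbb{RP}^{\ell-1}$, and so it is represented by a map $f:\mathbb{RP}^n\to Q$. Let $\beta:\mathbb{RP}^n\to Q'=K(\mathbb Z/2,\ell)$ represent $u^\ell$, and put $M=\Omega Q'$.

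For $0\le i\le N$, let $E_i\to\mathbb{RP}^n$ be the fiberwise join of the path fibrations pulled back along $\theta^if$, $\beta$ and $\beta$. A point over $x$ is a formal convex combination

$$t_0p_0+t_1p_1+t_2p_2,$$

where $p_0$ is a path from $\theta^if(x)$ to the base point of $Q$, and $p_1,p_2$ are paths from $\beta(x)$ to the base point of $Q'$. This is a fibration with fiber equivalent to $F=G*M*M$ [14]. Applying $\theta$ to $p_0$ defines a fiberwise map $\Theta:E_{i-1}\to E_i$.

*The pieces.* Take the barycentric subdivision of a triangulation of $\mathbb{RP}^n$. Label each vertex by the dimension of the simplex whose barycenter it is. Split the labels $0,\dots,n$ into $N$ blocks of size at most $\ell-1$. Let $D_i$ consist of the points whose total barycentric weight on block $i$ is at least $1/N$.

The sets $D_i$ cover $\mathbb{RP}^n$. Each deforms into the subcomplex spanned by its block, which has dimension at most $\ell-2$. Hence every map from $D_i$ to $Q$ or $Q'$ is null-homotopic. After a further subdivision, all $D_i$ are subcomplexes.

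*The induction.* We show that $E_i$ has a section over $D_1\cup\dots\cup D_i$. There is nothing to prove for $i=0$. Suppose $\xi$ is a section of $E_{i-1}$ over $D=D_1\cup\dots\cup D_{i-1}$.

Choose null-homotopies of $\theta^{i-1}f$ and $\beta$ on $D_i$. Concatenation with their tracks turns paths into loops. This gives a fiber homotopy equivalence $E_{i-1}|_{D_i}\to D_i\times F$. Applying $\theta$ to the first null-homotopy gives a corresponding equivalence for $E_i$. Under these equivalences, $\Theta$ acts on $F$ as $\Omega\theta*1*1$.

Over $D\cap D_i$, the section $\xi$ corresponds to a map $D\cap D_i\to F$. By Lemma 7, the map corresponding to $\Theta\xi$ is null-homotopic. Thus $\Theta\xi|_{D\cap D_i}$ is homotopic through sections to a section that extends over $D_i$. By the relative homotopy lifting property, it extends over $D_i$ as well. Gluing this extension to $\Theta\xi$ completes the step.

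*The cover.* Take a global section of $E_N$, and put

$$X=\{t_0>0\},\qquad Y_1=\{t_1>0\},\qquad Y_2=\{t_2>0\}.$$

These open sets cover $\mathbb{RP}^n$. On $Y_1$ and $Y_2$, the paths $p_1$ and $p_2$ are null-homotopies of $\beta$. On $X$, the paths $p_0$ form a null-homotopy of $\theta^Nf$, which represents

$$2^{sN}\eta^{\ell/2}=\pm\eta^{\ell/2+N^3}.$$

This gives the three required vanishing statements. □

### A.10 Proof of Lemma 7

*Proof.* Pass to CW models and use the natural equivalence

$$G*M*M\simeq T:=\Sigma^2(G\wedge M\wedge M).$$

Let $G_0$ and $M_0$ be the $n$-skeleta of $G$ and $M$. In the abelian group of homotopy classes $[\Sigma^2(G_0\wedge M_0\wedge M),T]$, let $\Phi(i,j)$ be the class of $\Sigma^2(P_i\wedge P_j\wedge1)$, for integers $i,j\ge0$. The domain contains the $n$-skeleton of $T$. By cellular approximation, it suffices to prove that $\Phi(2^s,1)=0$.

*Step 1: $\Phi$ is a polynomial of degree less than $N$ in each variable.* Fix $j$, and let $\Delta$ be the forward difference in $i$. We show that $\Delta^a\Phi(0,j)=0$ for every $a\ge N$.

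For a based complex $Z$, put $\Gamma(Z)=[\Sigma^2(Z\wedge M_0\wedge M),T]$. This is a contravariant homotopy functor to abelian groups. Let $\mu:G^a\to G$ be multiplication. For nonempty $I\subset[a]=\{1,\dots,a\}$, let $q_I:G^a\to G^{\wedge I}$ be the projection.

The suspended projections split $\Sigma(G^a)$ as the wedge of the spaces $\Sigma G^{\wedge I}$, by iterating Proposition 4I.1 in [12]. Hence there are $c_I\in\Gamma(G^{\wedge I})$ with

$$\big[\Sigma^2(\mu\wedge P_j\wedge1)\big]=\sum_{\emptyset\ne I\subset[a]}q_I^*c_I . \tag{5}$$

For $J\subset[a]$, let $e_J:G_0\to G^a$ be the inclusion in the coordinates of $J$ and the base point in the others. Then $\mu e_J$ is homotopic to the restriction of $P_{|J|}$. The map $q_Ie_J$ equals $q_Ie_{[a]}$ if $I\subset J$, and is constant otherwise. Pulling back Eq. (5) gives

$$\Phi(|J|,j)=\sum_{\emptyset\neq I\subset J}(q_Ie_{[a]})^*c_I .$$

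By inclusion–exclusion,

$$\Delta^a\Phi(0,j)=\sum_{J\subset[a]}(-1)^{a-|J|}\Phi(|J|,j)=(q_{[a]}e_{[a]})^*c_{[a]} .$$

The space $G^{\wedge a}$ is $(a(\ell-1)-1)$-connected, and $a(\ell-1)-1\ge n\ge\dim G_0$. So $q_{[a]}e_{[a]}$ is null-homotopic, and the difference vanishes. Newton's formula now reads

$$\Phi(i,j)=\sum_{a<N}\binom ia\Delta^a\Phi(0,j). \tag{6}$$

Since $M$ is also an $(\ell-2)$-connected loop space, the same argument applies to the variable $j$.

*Step 2: $2^{N(N-1)/2}\Phi=0$.* The space $M$ is a $K(\mathbb Z/2,\ell-1)$, and $P_j$ represents $j$ times its fundamental class. Thus $\Phi(i,j)=0$ whenever $j$ is even.

Consider any polynomial $\varphi$ of degree at most $D$, in the sense of Eq. (6), that vanishes at all even arguments. The difference operator with step two is $\Delta(2+\Delta)$. Therefore

$$0=\Delta^D(2+\Delta)^D\varphi(0)=2^D\Delta^D\varphi(0).$$

So $2^D\varphi$ has degree at most $D-1$ and still vanishes at even arguments. A constant polynomial with this property is zero. By induction, $2^{D(D+1)/2}\varphi=0$. Apply this to $\varphi=\Phi(i,\cdot)$ with $D=N-1$.

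*Step 3: evaluation at $2^s$.* Put $i=2^s$ and $j=1$ in Eq. (6). The term $a=0$ vanishes because $P_0$ is constant. For $1\le a<N$, the identity

$$a\binom{2^s}{a}=2^s\binom{2^s-1}{a-1}$$

shows that $\binom{2^s}{a}$ is divisible by $2^{s-N}=2^{N(N-1)}$. By Step 2, these terms vanish too. Hence $\Phi(2^s,1)=0$. □
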